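\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}

\title{A Secant Based Proof of the Efficient Influence Curve\\ for Longitudinal Mediation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct and indirect effects defined by random interventions allow mediation to be studied in longitudinal data with time-varying confounders, censoring and competing risks. Efficient estimation of these effects rests on the efficient influence curve (EIC) in Theorem 3.2 of \citet{wang}. In this manuscript we give a short, self-contained proof of that theorem. Taking the weights of the EIC from one distribution and its regressions from another, we obtain a statistic whose change in mean between the two distributions is exactly the change in the target parameter. The theorem follows on letting the two distributions merge. No conditional density or regression is differentiated, no score is decomposed, and all nodes are treated at once. The proof covers discrete and continuous nodes and unbounded outcomes, and it establishes pathwise differentiability instead of assuming it.
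\end{abstract}

\section{Introduction}

Studies with repeated follow-up often ask by what route a treatment acts. For example, in a trial of a glucose-lowering drug with annual visits, one may ask how much of the effect on kidney failure is carried by glycemic control, while other covariates respond to the drug and affect both. \citet{zheng} defined direct and indirect effects for such data by drawing the mediators at random from their conditional distributions under a control regime. They identified these effects and derived their efficient influence curves (EIC). \citet{wang} state the EIC for general outcomes in terms of the factors of the likelihood, as their Theorem 3.2, and build their targeted maximum likelihood estimators on it. For a single treatment, the corresponding formulas are due to \citet{tchetgen} and, with several mediators, to \citet{zhou}.

Several routes to such formulas are available. \citet{wang} split the score into a mediator part and a covariate part, and reduce each to a lemma on known stochastic interventions (their Lemma A.1, stated without proof). Recently, \citet{ou} treated general edge g-formulas directly, by decomposing the score over the nodes and differentiating the product of conditional densities. One can also apply a chain rule to nested conditional means \citep{luedtke24,balkus}, or work through an expansion with a second-order remainder, as \citet{diaz} do for a related parameter. Differentiating toward a point mass \citep{hines,kennedy} is quick, but with continuous nodes it gives a candidate that remains to be verified.

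In this manuscript we prove the theorem by computing a difference exactly. The claimed EIC of the target $\Psi$ has the form $D(P)=\sum_i W_i(P)\Delta_i(P)$, where the $W_i$ are weights and the $\Delta_i$ are increments of a sequence of regressions. Let $\tilde P$ be a second distribution, and consider the mixed statistic $\sum_i W_i(\tilde P)\Delta_i(P)$. Under $\tilde P$ the weights are correct, the increments telescope, and the mean is $\Psi(\tilde P)-\Psi(P)$. Under $P$ the regressions are correct, and the mean is zero. Therefore
\begin{equation}\label{eq:secant}
\Psi(\tilde P)-\Psi(P)=(\tilde P-P)\sum_i W_i(\tilde P)\,\Delta_i(P).
\end{equation}
The mixed statistic is thus the slope of a secant of $\Psi$. It tends to $D(P)$ as $\tilde P\to P$, and this proves the theorem.

The ingredients are not new. The two means are the familiar double robustness of sequential regression \citep{bang,luedtke17,rotnitzky}, and \citet[Appendix E]{wang} use the same telescoping to study robustness once the EIC is in hand. That a doubly robust statistic yields an influence function appears in \citet[Section 3.1]{robins}. \citet{chen} prove a general result of this kind for orthogonal estimating functions, assuming that the nuisance functions are differentiable along submodels. The telescoping is also the performance difference lemma of \citet{kakade}. Passing from a difference formula to a derivative is standard for Markov systems \citep{cao}, and is Carath\'eodory's view of differentiation \citep{kuhn}. Our contribution is to make \eqref{eq:secant} the whole proof, so that only continuity of the weights is needed. We have not seen the theorem proved in this way.

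Section~\ref{sec:data} fixes the data structure. Section~\ref{sec:target} defines the target, states the theorem, and compares our argument with the score based one. Section~\ref{sec:ext} gives two extensions. The complete proof of the theorem is Appendix~\ref{app:main}, which uses neither extension and no result of the papers above.

\section{Data and Model}\label{sec:data}

One observation is
\[
O=(L_0,A_1,R_1,Z_1,L_1,\dots,A_K,R_K,Z_K,L_K),
\]
with baseline covariates $L_0$, treatments $A_t$, mediators $Z_t$, and covariates $R_t$ and $L_t$ measured before and after the mediator. The outcome is a measurable real function $Y=\psi(L_0,\dots,L_K)$. Vector outcomes are handled one coordinate at a time, so we omit the coordinate index. A bar denotes a history, as in $\bar A_t=(A_1,\dots,A_t)$, and $\Pa(X)$ denotes all nodes before $X$.

Let $\mu$ be a product of $\sigma$-finite measures, one for each node, with counting measure at the treatment nodes. We describe a distribution $P$ by conditional densities $p_X(X\mid\Pa(X))$, each of which is a probability density for every value of the parents. Their product is the joint density $p$. The product of those before $X$ is the density of the parents, written $p(\Pa(X))$. We write $Pf$ for the mean of $f(O)$ under $P$.

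Fix two treatment regimes $\bar a$ and $\bar a'$, possibly equal. For $\bar b\in\{\bar a,\bar a'\}$, let $\Pa(X\mid\bar b)$ be the parents of $X$ with the treatments set to $\bar b$, and abbreviate
\[
p^{\bar b}_{A_t}=p_{A_t}\big(b_t\mid\Pa(A_t\mid\bar b)\big),
\qquad
p^{\bar b}_{X}=p_X\big(X\mid\Pa(X\mid\bar b)\big)\quad\text{for the other nodes }X.
\]
These are functions of the non-treatment nodes alone.

\subsection{Right Censoring and Competing Risks}

Censoring is included in $A_t$, and nodes that are undefined after an event or after censoring take a degenerate value $\varnothing$. We allow $b_t$ to be a known function of the non-treatment nodes before $A_t$, so that a regime may prescribe $\varnothing$ after an event. These conventions only restrict the support of $P$, which the submodels defined next preserve. They need no separate treatment.

\subsection{Submodels and Gradients}

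A \emph{bounded submodel} through $P$ with score $h$ is a family of densities, for $\epsilon$ near $0$, with
\[
p_\epsilon=(1+\epsilon h_\epsilon)\,p,\qquad \sup_{\epsilon,o}|h_\epsilon(o)|<\infty,\qquad h_\epsilon\to h\ \text{ pointwise as }\epsilon\to0.
\]
Examples are $(1+\epsilon h)p$ for any bounded $h$ with $Ph=0$, and the products $\prod_X p_X(1+\epsilon h_X)$ with bounded $h_X$ that are used by \citet{wang}.

Let $L^2_0(P)$ be the space of square integrable functions with mean zero. A parameter $\Psi$ is \emph{pathwise differentiable} at $P$, relative to a class of submodels, if some $D^*\in L^2_0(P)$ satisfies $\frac{d}{d\epsilon}\Psi(P_\epsilon)|_{\epsilon=0}=P[D^*h]$ for every submodel in the class. The scores of bounded submodels are dense in $L^2_0(P)$. For any class containing them, such a gradient $D^*$ is therefore unique, and it is by definition the EIC \citep[Section 25.3]{vdv}.

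\section{Target Parameters}\label{sec:target}

\subsection{G-computation Formula}

List the non-treatment nodes in time order as
\[
(X_0,\dots,X_m)=(L_0,R_1,Z_1,L_1,\dots,R_K,Z_K,L_K),\qquad m=3K.
\]
The \emph{regime of $X_i$} is $\bar a'$ if $X_i$ is a mediator, and $\bar a$ otherwise. Put $q_i=p^{\bar b}_{X_i}$, where $\bar b$ is the regime of $X_i$. Then $q=q_0\cdots q_m$ is a probability density for $\bar X_m$, and the target is
\[
\Psi(P)=\Psi^{\bar a,\bar a'}(P)=\E_q[Y].
\]
This is the g-computation formula of \citet[Theorem 3.1]{wang}. The natural indirect and direct effects are $\Psi^{\bar a,\bar a}-\Psi^{\bar a,\bar a'}$ and $\Psi^{\bar a,\bar a'}-\Psi^{\bar a',\bar a'}$. The causal assumptions behind this interpretation play no part in the EIC.

The nonparametric model $\mathcal M$ consists of the distributions that satisfy two conditions. The first is assumption (A3) of \citet{wang}, and the second says that the target exists.
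\begin{enumerate}[label=(A\arabic*)]
\item\label{pos} Positivity: for $\bar b\in\{\bar a,\bar a'\}$, we have $p^{\bar b}_{A_t}>0$ wherever $p(\Pa(A_t\mid\bar b))>0$. Wherever $p(\Pa(X_i\mid\bar a))$ and $p(\Pa(X_i\mid\bar a'))$ are both positive, $q_i>0$ implies that $p^{\bar a}_{X_i}$ and $p^{\bar a'}_{X_i}$ are both positive.
\item\label{int} Integrability: $\E_q|Y|<\infty$.
\end{enumerate}
The sequential regressions are
\[
Q_i=\E_q[Y\mid\bar X_{i-1}]=\int Y\,q_i\cdots q_m\,d\mu(x_i,\dots,x_m),\qquad i=0,\dots,m+1,
\]
with $Q_i=0$ on the $q$-null set where the integral does not converge absolutely. Thus $Q_0=\Psi(P)$ and $Q_{m+1}=Y$. Following \citet{wang}, we also write $Q_{X_i}$ for $Q_i$, and $Q_{R_{K+1}}$ for $Y$.

\subsection{Efficient Influence Curve (EIC)}

\begin{theorem}[Efficient influence curve; \citealp{wang}, Theorem 3.2]\label{thm:main}
For $P\in\mathcal M$, let $D=D_{L_0}+\sum_{t=1}^K(D_{R_t}+D_{Z_t}+D_{L_t})$, where $D_{L_0}=Q_{R_1}-\Psi(P)$ and
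\begin{align*}
D_{R_t}&=\frac{\ind{\bar A_t=\bar a_t}}{\prod_{j=1}^t p^{\bar a}_{A_j}}
\prod_{j=1}^{t-1}\frac{p^{\bar a'}_{Z_j}}{p^{\bar a}_{Z_j}}\;
\big\{Q_{Z_t}-Q_{R_t}\big\},\\
D_{Z_t}&=\frac{\ind{\bar A_t=\bar a'_t}}{\prod_{j=1}^t p^{\bar a'}_{A_j}}
\prod_{j=1}^{t-1}\frac{p^{\bar a}_{L_j}}{p^{\bar a'}_{L_j}}
\prod_{j=1}^{t}\frac{p^{\bar a}_{R_j}}{p^{\bar a'}_{R_j}}\;
\big\{Q_{L_t}-Q_{Z_t}\big\},\\
D_{L_t}&=\frac{\ind{\bar A_t=\bar a_t}}{\prod_{j=1}^t p^{\bar a}_{A_j}}
\prod_{j=1}^{t}\frac{p^{\bar a'}_{Z_j}}{p^{\bar a}_{Z_j}}\;
\big\{Q_{R_{t+1}}-Q_{L_t}\big\}.
\end{align*}
Then $D$ is integrable with mean zero, and along every bounded submodel with score $h$,
\begin{equation}\label{eq:deriv}
\frac{d}{d\epsilon}\Psi(P_\epsilon)\Big|_{\epsilon=0}=P[Dh].
\end{equation}
Relative to these submodels, $\Psi$ is pathwise differentiable at $P$ if and only if $PD^2<\infty$. Whenever $\Psi$ is pathwise differentiable at $P$, relative to these submodels or to any larger class, its EIC is $D$.
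\end{theorem}

Appendix~\ref{app:main} contains the proof. \citet{wang} take pathwise differentiability as given, so the last sentence of the theorem is their statement in full. We write $D_{X_i}=W_i\Delta_i$, where $\Delta_i=Q_{i+1}-Q_i$ and $W_i$ is the weight in front of it, with $W_0=1$.

\subsection{Comparison with Score Based Derivations}

In the present notation, the direct calculation with scores can be compressed to
\[
\frac{d}{d\epsilon}\Psi(P_\epsilon)\Big|_{\epsilon=0}
=\sum_i\E_q[Yh_i]=\sum_i\E_q[\Delta_ih_i]=\sum_iP[W_i\Delta_ih_i]=\sum_iP[W_i\Delta_ih],
\]
where $h_i$ is the conditional score of $X_i$, evaluated at its regime. To justify this line, one differentiates each conditional density and decomposes $h$ into conditional scores. The first equality is then a product rule under the integral sign. The second removes the earlier and later increments of $Y$. The third is a change of measure. The fourth uses orthogonality to the scores of all other nodes, including the treatments.

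The secant proof keeps the change of measure and one use of the tower property. It has no conditional scores, no product rule, and neither orthogonality calculation. It also has no induction over the regressions and no remainder to expand. Its only limit is that a finite product of factors tending to one tends to one.

\section{Extensions}\label{sec:ext}

\subsection{Unrestricted Submodels}

For an unbounded outcome some restriction on the submodels is unavoidable. Let $Y=L_1$ be geometric and all other nodes constant, so that $\Psi(P)=PY$, and mix in a mass $|\epsilon|^3$ at the point $\lceil|\epsilon|^{-3}\rceil$. This submodel is differentiable in quadratic mean with score zero, yet $\Psi(P_\epsilon)-\Psi(P)\to1$.

For bounded outcomes and weights, the restriction can be removed by exchanging the two distributions in \eqref{eq:secant}. Write $\|\cdot\|_1$ for the $L^1(\mu)$ norm.

\begin{theorem}[Unrestricted submodels]\label{thm:all}
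Let $P\in\mathcal M$. Suppose that $Y$ is bounded and that the weights $W_i$ at $P$ are bounded $P$-almost surely. Then \eqref{eq:deriv} holds for every family of densities with $\|(p_\epsilon-p)/\epsilon-hp\|_1\to0$. In particular, it holds for every dominated submodel that is differentiable in quadratic mean with score $h$. No positivity is required of $P_\epsilon$.
\end{theorem}

See Appendix~\ref{app:all} for the proof.

\subsection{Projection Representation}

The same change of measure gives the representation on which \citet{wang} base their numerical approximation of the EIC.

\begin{corollary}[Projection representation; \citealp{wang}, Lemma 6.1]\label{cor:proj}
Let $P\in\mathcal M$, let $\bar b$ be the regime of $X_i$, and put $G=Y\,\ind{\bar A_K=\bar b}\,q/p$. Then
\[
D_{X_i}=\E_P[G\mid X_i,\Pa(X_i)]-\E_P[G\mid\Pa(X_i)].
\]
If $PG^2<\infty$, this is the orthogonal projection of $G$ onto the square integrable functions of $(X_i,\Pa(X_i))$ with conditional mean zero given $\Pa(X_i)$.
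\end{corollary}

After cancellation, $G$ is their initial mapping $G_{LR}$ when $\bar b=\bar a$, and $G_Z$ when $\bar b=\bar a'$. Appendix~\ref{app:proj} has the proof.

\section{Discussion}

The proof shows why the EIC has its form. The increments $\Delta_i$ decompose the outcome under the intervened distribution, and the weight $W_i$ expresses the mean of each increment through the subjects who followed the regime of $X_i$.

The pattern of regimes matters only when we check that these weights exist. One may assign an arbitrary treatment history $\bar b$ to each node $X_i$, as in the edge g-formula of \citet{ou}. Appendix~\ref{app:main} then applies unchanged to the weights \eqref{eq:weight}, provided that $q_0\cdots q_{i-1}>0$ implies $p(\Pa(X_i\mid\bar b))>0$.

We have dealt only with the EIC and its representation. The causal identification result and the large sample theory of the targeted estimators in \citet{wang} are separate matters, which we have not revisited.

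\appendix

\section{Proof of the Efficient Influence Curve}\label{app:main}

\paragraph{Change of measure.}
Let $I_i$ indicate that the treatments before $X_i$ follow the regime of $X_i$. Cancelling common factors shows that the weights in Theorem~\ref{thm:main} are all given, $P$-almost surely, by
\begin{equation}\label{eq:weight}
W_i=I_i\,\frac{q_0\cdots q_{i-1}}{p(\Pa(X_i))},
\end{equation}
which we set to $0$ where the denominator vanishes. Where $q_0\cdots q_{i-1}>0$, both $p(\Pa(X_i\mid\bar a))$ and $p(\Pa(X_i\mid\bar a'))$ are positive: reading the two products in time order, each factor is either some $q_j$ with $j<i$ or is positive by \ref{pos}. Hence $W_i$ times the joint density of $(\Pa(X_i),X_i)$ equals $I_i\,q_0\cdots q_i$ everywhere. Summing over the treatments and integrating gives
\begin{equation}\label{eq:com}
P[W_if]=\E_q[f]\qquad\text{for every nonnegative or $q$-integrable } f(\bar X_i).
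\end{equation}
In particular, $P|W_i\Delta_i|\le2\E_q|Y|<\infty$ and $P[W_i\Delta_i]=\E_q[\Delta_i]=0$.

\paragraph{Continuity.}
Take a bounded submodel, and mark its objects with a superscript $\epsilon$. By Bayes' rule its conditional densities are
\[
p^\epsilon_X=p_X\,\frac{\E_P[1+\epsilon h_\epsilon\mid X,\Pa(X)]}{\E_P[1+\epsilon h_\epsilon\mid\Pa(X)]}=\{1+O(\epsilon)\}\,p_X,
\]
uniformly. Both $q$ and $W_i$ are finite products of conditional densities and their reciprocals. So $q^\epsilon=\{1+O(\epsilon)\}q$, which keeps $P_\epsilon$ in $\mathcal M$ for small $\epsilon$, and
\[
W_i^\epsilon=\rho_i^\epsilon W_i,\qquad \rho_i^\epsilon=1+O(\epsilon)\ \text{ uniformly}.
\]
The weights vanish unless $I_i=1$, so we may take $\rho_i^\epsilon$ to be a function of $\bar X_{i-1}$ alone.

\paragraph{The secant.}
Keep the increments $\Delta_i$ at $P$, and apply \eqref{eq:com} first at $P_\epsilon$ and then at $P$:
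\[
P_\epsilon[W_i^\epsilon\Delta_i]=\E_{q^\epsilon}[\Delta_i],
\qquad
P[W_i^\epsilon\Delta_i]=\E_q[\rho_i^\epsilon\Delta_i]=0.
\]
The last equality holds because $\E_q[\Delta_i\mid\bar X_{i-1}]=0$. Subtract, and sum over $i$. Since $\sum_i\Delta_i=Y-\Psi(P)$,
\[
\Psi(P_\epsilon)-\Psi(P)=(P_\epsilon-P)\sum_{i=0}^mW_i^\epsilon\Delta_i
=\epsilon\sum_{i=0}^mP\big[h_\epsilon\,\rho_i^\epsilon\,W_i\Delta_i\big].
\]
Divide by $\epsilon$. The factors $h_\epsilon\rho_i^\epsilon$ are uniformly bounded and tend to $h$, so dominated convergence gives \eqref{eq:deriv}.

\paragraph{Uniqueness.}
If $PD^2<\infty$, then \eqref{eq:deriv} says that $D$ is a gradient. Conversely, let $D^*\in L^2_0(P)$ be a gradient relative to a class containing the bounded submodels. By \eqref{eq:deriv}, $P[(D-D^*)h]=0$ for every bounded $h$ with mean zero, and hence for every bounded $h$, because $PD=PD^*=0$. Taking $h=\operatorname{sign}(D-D^*)$ gives $D^*=D$ almost surely. \qed

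\section{Unrestricted Submodels}\label{app:all}

Let $|Y|\le M$ and $W_i\le C$. By \eqref{eq:weight}, the latter bound holds $\mu$-almost everywhere. Let $\tilde P$ be any dominated distribution, with any choice of conditional densities, and mark its objects with a tilde. Put $\tilde S=\sum_iW_i\tilde\Delta_i$, so that $|\tilde S|\le2(m+1)CM$.

By \eqref{eq:com} and telescoping, $P\tilde S=\Psi(P)-\Psi(\tilde P)$. Also $\tilde P\tilde S=0$. Indeed, $W_i$ is a function of $\Pa(X_i)$, and where it is nonzero the conditional density of $X_i$ under $\tilde P$ is $\tilde q_i$, which integrates $\tilde\Delta_i$ to zero. Thus
\begin{equation}\label{eq:swap}
\Psi(\tilde P)-\Psi(P)=(\tilde P-P)\tilde S.
\end{equation}
This holds with any bounded function of $\bar X_m$ in place of $Y$. The choice $\operatorname{sign}(\tilde q-q)$ gives $\|\tilde q-q\|_1\le2(m+1)C\|\tilde p-p\|_1$.

Returning to the given $Y$, the definitions of $Q_i$ and $\tilde Q_i$ show that
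\[
q_0\cdots q_{i-1}\,(\tilde Q_i-Q_i)=\int(Y-\tilde Q_i)(\tilde q-q)\,d\mu(x_i,\dots,x_m).
\]
Hence $\E_q|\tilde Q_i-Q_i|\le2M\|\tilde q-q\|_1$. By \eqref{eq:com},
\[
P|\tilde S-D|\le\sum_i\E_q|\tilde\Delta_i-\Delta_i|\to0\qquad\text{as }\|\tilde p-p\|_1\to0.
\]
Now take $\tilde P=P_\epsilon$ in \eqref{eq:swap}. Since $\tilde S$ is uniformly bounded and converges to $D$ in $P$-probability,
\[
\frac{\Psi(P_\epsilon)-\Psi(P)}{\epsilon}=P[h\tilde S]+o(1)\to P[hD].
\]
Finally, under differentiability in quadratic mean, $(p_\epsilon-p)/\epsilon$ is the product of $(\sqrt{p_\epsilon}-\sqrt p)/\epsilon$ and $\sqrt{p_\epsilon}+\sqrt p$. These converge in $L^2(\mu)$ to $h\sqrt p/2$ and $2\sqrt p$, so their product converges in $L^1(\mu)$ to $hp$. \qed

\section{Projection Representation}\label{app:proj}

The positivity argument after \eqref{eq:weight}, continued through the last node, shows that $p>0$ wherever $q>0$ and $\bar A_K=\bar b$. So $P|G|=\E_q|Y|<\infty$. Let $f$ be a bounded function of $(X_i,\Pa(X_i))$, and let $f^{\bar b}$ be $f$ with the treatments set to $\bar b$. By the tower property and \eqref{eq:com},
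\[
P[Gf]=\E_q[Yf^{\bar b}]=\E_q[Q_{i+1}f^{\bar b}]=P[W_iQ_{i+1}f].
\]
If $f$ depends only on $\Pa(X_i)$, the same line holds with $Q_i$ in place of $Q_{i+1}$. The two conditional expectations in Corollary~\ref{cor:proj} are therefore $W_iQ_{i+1}$ and $W_iQ_i$, and their difference is $D_{X_i}$. The last claim follows because, in $L^2(P)$, these conditional expectations are orthogonal projections onto nested subspaces. \qed

\end{document}
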